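# A Backlog Proof of the Tight Retention Bound for Verified Proposal Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents edit different blocks of a shared solution, their individual gains may be lost on merging. Li, Demidovich, and Richtárik showed that a coordinator can always retain a $1/\chi_f(G)$ fraction of the total verified gain, where $\chi_f(G)$ is the fractional chromatic number of the dependency graph. They also showed that no coordinator selecting among the same proposals can guarantee more. Their tightness proof rests on strong duality for linear programming. We prove the full result without it. We repeatedly present a coordinator with its own backlog as the vector of gains. Expanding one square shows that the backlog stays small, so the coordinator's choices form a fractional coloring whose weight limits the guarantee. One formula then gives both the exactly tight instance and the instances with strictly positive gains.

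## 1 Introduction

Edits that help separately can do harm together. A coordinator receiving several such edits must decide which to keep. Li, Demidovich, and Richtárik [1] call this problem *verified proposal integration*. Their main result, Theorems 1 and 2 of [1], identifies the worst-case fraction of the individual gains that can be kept as $1/\chi_f(G)$.

For example, suppose that two edits each gain one but cannot be combined. The coordinator keeps half of the total. If five such edits conflict along a cycle, it can keep two of them, and the fraction is $2/5$. Equal gains give the worst case in these symmetric examples. For a general graph, the difficulty is to show that sufficiently bad gains exist.

The proof in [1] obtains those gains from the strong duality theorem. That citation carries the substance of tightness, since the statement itself implies strong duality for fractional coloring (Section 3). We replace it with a direct count. A list of $T$ independent sets always leaves some block selected at most $T/\chi_f(G)$ times. Yet a coordinator that always retains a fraction $\rho$ can be made to select each of the $m$ blocks at least $\rho T-\sqrt{mT}$ times. Hence $\rho\le 1/\chi_f(G)$.

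**Contributions.**

- We give a self-contained proof of Theorems 1 and 2 of [1], including exact attainment and the case of strictly positive gains. It uses no dual program, separation theorem, or differentiation. With nothing imported, it takes about as much space as the original proof does with duality assumed.
- We treat the exact and strictly positive cases with one family of instances and one fixed penalty. This removes the separate perturbation argument.

The simplification concerns tightness. The retention argument and the form of the penalty objective are those of [1], and we include them in full.

**Related work.** Ilin and Richtárik [2] use additivity of gains within a color class to retain a $1/\kappa$ fraction under a proper $\kappa$-coloring. The fractional bound and its tightness are due to [1], which contains the only earlier proof of this result known to us.

The underlying identity between fractional colorings and fractional cliques is classical and is usually quoted from linear programming [3]. Davies et al. [4, Lemma 3.1] prove a version with vertex demands geometrically, through the independence polytope. Our proof needs no convex geometry.

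The backlog recursion and its quadratic potential come from the max-weight scheduling analysis of Tassiulas and Ephremides [5]. The contrast between square-root and linear growth also drives Blackwell's approachability theorem [6] and Novikoff's perceptron bound [7]. Freund and Schapire [8] derive the minimax theorem from repeated play. Carr and Vempala [9] turn an approximation oracle into a convex combination of its answers. The closest precedent for our estimate is due to Kraft, Fadaei, and Bichler [10], who do this with a Euclidean residual and a line search, reaching error $\sqrt{m/T}$ after about $T$ calls. We claim none of these techniques as new. Our contribution is their use in a short, complete proof of the integration theorem.

## 2 Problem Formulation

**Blocks and objective.** We use the model of [1]. An artifact $x=(x_b)_{b\in V}$ has blocks indexed by $V=\{1,\dots,m\}$, where $m\ge1$. Each block ranges over a nonempty finite set. A real-valued loss $F$ is to be decreased. For $y\in\mathbb R^m$ and $S\subseteq V$, write $y(S)=\sum_{b\in S}y_b$.

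**Dependency structure.** Interactions between blocks are described by the following assumption.

**Assumption 1 (Factorization).** The loss is a finite sum $F=\sum_a\ell_a$, in which $\ell_a$ depends only on the blocks in a known set $N(a)\subseteq V$.

The *dependency graph* $G=(V,E)$ joins two distinct blocks when some $N(a)$ contains both. An independent set of $G$ thus meets each $N(a)$ at most once.

**Verified proposals.** The theorems concern a single round, so we omit round and agent indices. Fix a base artifact $x$. Each block receives at most one proposed replacement, which is discarded unless it is valid and lowers $F$ on its own. Let $x^S$ be the result of applying the surviving proposals for the blocks in $S$, and define

$$
\Gamma(S)=F(x)-F(x^S),\qquad g_b=\Gamma(\{b\})\ge0 .
$$

A block with no surviving proposal has $g_b=0$. The *total verified gain* is $g(V)$. A coordinator selects a set $S$ and gains $\Gamma(S)$.

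## 3 Verified Proposal Integration

**Certified integration.** A *fractional coloring* gives each independent set $I$ a weight $\lambda_I\ge0$ so that $\sum_{I\ni b}\lambda_I\ge1$ for every block $b$. Its total weight is $\Lambda=\sum_I\lambda_I$. The least possible total weight is $\chi_f=\chi_f(G)\ge1$. Given $\lambda$, the *safe rule* selects a set $I^\star$ maximizing $g(I)$ among the sets with $\lambda_I>0$.

**Theorem 1 (Retention; [1, Theorem 1]).** *Under Assumption 1, for every fractional coloring and every collection of proposals,*

$$
\Gamma(I^\star)\ \ge\ g(V)/\Lambda\ \ge\ 0 .
$$

*An optimal fractional coloring therefore retains at least $g(V)/\chi_f$.*

*Proof.* If $I$ is independent, each factor sees at most one of its edits, so

$$
\ell_a(x)-\ell_a(x^I)=\sum_{b\in I}\bigl(\ell_a(x)-\ell_a(x^{\{b\}})\bigr).
$$

Summing over $a$ gives $\Gamma(I)=g(I)$. Hence

$$
0\le g(V)\le\sum_b g_b\sum_{I\ni b}\lambda_I=\sum_I\lambda_I\,g(I)\le\Lambda\,g(I^\star)=\Lambda\,\Gamma(I^\star).\qquad\blacksquare
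$$

The next theorem shows that the factor $1/\chi_f$ cannot be improved on any graph.

**Theorem 2 (Tightness; [1, Theorem 2]).** *For every finite nonempty graph $G$ and every $\varepsilon\in[0,1]$, there is an instance satisfying Assumption 1, with dependency graph $G$, in which*

$$
g(V)=(1-\varepsilon)\chi_f+\varepsilon,\qquad g_b\ge\varepsilon/m\ \text{ for all } b,\qquad \Gamma(S)\le1\ \text{ for all } S\subseteq V .
$$

*At $\varepsilon=0$, the total verified gain is exactly $\chi_f$, so no coordinator selecting a subset of the proposals can guarantee a fraction above $1/\chi_f$. For $\varepsilon>0$, all singleton gains are strictly positive, and the best achievable fraction tends to $1/\chi_f$ as $\varepsilon\downarrow0$.*

*Proof.* Choose a probability vector $u$ on $V$ that minimizes $\max_I u(I)$, where $I$ ranges over independent sets. It exists because this function is continuous on a compact set. Call the minimum $\rho\in[0,1]$. By scaling,

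$$
\text{every } y\ge0 \text{ has an independent set } I \text{ with } y(I)\ge\rho\,y(V). \tag{1}
$$

**The backlog.** We show that $\rho\le1/\chi_f$. Start from $y^0=0$. Given $y^t$, take a set $I_t$ from (1). Credit every block with $\rho$, and pay one unit to each block of $I_t$:

$$
y^{t+1}_b=\max\{0,\ y^t_b+\rho-\mathbf 1[b\in I_t]\}. \tag{2}
$$

Since $|\rho-\mathbf 1[b\in I_t]|\le1$, squaring and summing gives

$$
\|y^{t+1}\|_2^2\le\|y^t\|_2^2+2\bigl(\rho\,y^t(V)-y^t(I_t)\bigr)+m\le\|y^t\|_2^2+m .
$$

Thus $\|y^T\|_2\le\sqrt{mT}$ for every $T\ge1$.

Let $b$ be a block occurring least often in $I_0,\dots,I_{T-1}$, say $n$ times. Then $n\le T/\chi_f$. Indeed, if $n>0$, giving weight $1/n$ to each entry of the list yields a fractional coloring of total weight $T/n$. By (2),

$$
\rho T-T/\chi_f\ \le\ \rho T-n\ \le\ y^T_b\ \le\ \sqrt{mT}. \tag{3}
$$

Dividing by $T$ and letting $T\to\infty$ gives $\rho\le1/\chi_f$.

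**The instance.** Put $w_b=(1-\varepsilon)\chi_f u_b+\varepsilon/m$. Every independent set satisfies $w(I)\le(1-\varepsilon)\chi_f\rho+\varepsilon\le1$, and in particular every $w_b\le1$. Take binary blocks with base $z=0$, let the proposal for block $b$ set $z_b=1$, and define

$$
F(z)=-\sum_b w_bz_b+m\sum_{\{b,c\}\in E}z_bz_c . \tag{4}
$$

This loss has dependency graph $G$ and singleton gains $g_b=w_b$, which have the stated sum and lower bound. An independent set of proposals gains $w(S)\le1$, and any other set gains at most $w(S)-m\le0$. Discarding proposals of zero gain only restricts the available subsets.

Finally, the best achievable fraction lies between $1/\chi_f$, by Theorem 1, and $1/((1-\varepsilon)\chi_f+\varepsilon)$. This gives the stated limit. $\blacksquare$

**The role of duality.** Consider any instance with the properties in Theorem 2 at $\varepsilon=0$. Its gains satisfy $g\ge0$, $g(V)=\chi_f$, and $g(I)=\Gamma(I)\le1$ for every independent $I$. They therefore form a dual feasible solution of value $\chi_f$, which is strong duality for fractional coloring. Any proof of tightness must either import this fact or establish it. Here it is established by (2) and (3).

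**Finding a hard instance.** The recursion also refutes any particular claimed guarantee $\rho\in(1/\chi_f,1]$. Run (2) with $I_t$ a heaviest independent set for $y^t$. Inequality (3) holds whenever the first $T$ steps satisfy (1). Hence (1) fails at some step

$$
t\le m/(\rho-1/\chi_f)^2 .
$$

Substituting $w=y^t/y^t(I_t)$ in (4) gives an instance on which every subset retains a fraction below $\rho$.

Returning to the two conflicting edits of the introduction, take $\rho=2/3$ and $I_0=\{1\}$. The backlogs are

$$
(0,0),\quad(0,\tfrac23),\quad(\tfrac23,\tfrac13),\quad(\tfrac13,1),\quad(1,\tfrac23).
$$

With the last vector as gains, the better edit carries only $3/5$ of the total.

## 4 Conclusion

Both sides of the retention bound follow from counting how often blocks are covered. A fractional coloring gives a merge rule by averaging. Conversely, a merge rule applied to its own backlog gives a fractional coloring. The ordinary-color, optimistic-integration, and convergence results of [1] use the safe rule only through Theorem 1, so they follow as before.

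## References

[1] H. Li, Y. Demidovich, and P. Richtárik. Parallel AI agent collaboration as graph-structured distributed block optimization. arXiv:2610.30074, 2026.

[2] I. Ilin and P. Richtárik. Local work, global progress: A convergence theory of AI agent collaboration. arXiv:2610.28286, 2026.

[3] E. R. Scheinerman and D. H. Ullman. *Fractional Graph Theory*. Wiley, 1997.

[4] E. Davies, A. Dhawan, A. Methuku, H. Nguyen, and J. Seo. Fractional colorings of $K_r$-free graphs with local demands. arXiv:2611.04297, 2026.

[5] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37(12):1936–1948, 1992.

[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6(1):1–8, 1956.

[7] A. B. J. Novikoff. On convergence proofs on perceptrons. *Proceedings of the Symposium on the Mathematical Theory of Automata*, 615–622, 1962.

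[8] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29:79–103, 1999.

[9] R. Carr and S. Vempala. Randomized metarounding. *Proceedings of the 32nd ACM Symposium on Theory of Computing*, 58–62, 2000.

[10] D. Kraft, S. Fadaei, and M. Bichler. Fast convex decomposition for truthful social welfare approximation. arXiv:1408.2690, 2014.
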